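# Provable Universality of Gradient Features in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gradient feature learning framework, a two-layer network discards its random first layer after one step and keeps only the gradients. Its error is compared with that of the best network built on these label-dependent directions. We show that this benchmark equals the Bayes risk for every bounded input distribution that gives no mass to hyperplanes, whatever the labels. Gradient descent with one fixed schedule is therefore consistent on all such problems. The reason is that the gradient vectors never satisfy a polynomial relation, and for bounded densities they fill a ball. For bounded densities we also find the worst-case cost at width $m$. Decision boundaries are represented with error $m^{-c}$, but the excess hinge risk can be of order $1/\log m$, where the discarded random features achieve $m^{-c}$.

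## 1 Introduction

Many guarantees for feature learning follow one plan [8, 9, 20]. A large gradient step, combined with weight decay, erases the initial first layer and replaces each neuron by its gradient. The later steps fit the second layer. Shi, Wei and Liang [20] made this plan into a framework for arbitrary data. They bound the final risk by the risk $\mathrm{OPT}$ of the best network whose weights are *gradient features*, plus error terms. They then show that $\mathrm{OPT}$ is small for Gaussian mixtures, parities and linear data, by computing the features in each case.

Outside such examples, it is not clear that $\mathrm{OPT}$ can be made small at all. Random directions are universal approximators, but the first step throws them away. What remains is a set of label-weighted averages over halfspaces. Positive and negative labels cancel in these averages, and might confine them to too few directions. *Can the labels make their own gradient features insufficient, however wide the network is? If not, what does it cost to rely on these features alone?*

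We answer both questions for continuous inputs.

1. If the inputs give no mass to hyperplanes, no choice of labels makes the features insufficient. The guarantee of the framework comes arbitrarily close to the Bayes risk, and its training algorithm is consistent (Theorem 3.6). The algorithm is unmodified, and no noise is added to the data or the gradients.
2. If the inputs have a bounded density, the gradient vectors fill a ball. This gives polynomial width for representing decision boundaries, and excess risk $O(1/\log m)$ for the trained network. An explicit first-moment condition makes the latter rate polynomial (Theorem 4.2).
3. The logarithmic rate is attained on a two-cluster problem, even with unrestricted second-layer weights. On that problem the gradient step increases the required width exponentially (Theorem 4.4).

## 2 Related Work

**Feature Learning from Early Gradients.** Daniely and Malach [9] treat parities, and Damian, Lee and Soltanolkotabi [8] treat Gaussian polynomials whose expected Hessian has full rank on the relevant subspace. Dandi et al. [7] study which subspace a large step learns. Zhang et al. [21] obtain near-optimal sample complexity for generic multi-index models. Lobo et al. [16] describe the function space after one step for Gaussian single-index data, with the initial weights retained. Barzilai [1] allows every input distribution on a Boolean domain, for a specific concept class, using a sign step with injected noise. These works restrict the target and obtain quantitative bounds in high dimension. We fix the dimension and leave the labels arbitrary.

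**Consistency and Approximation.** Ji, Li and Telgarsky [14] prove consistency near initialization, where the random directions remain available. Petrini et al. [18] show that feature learning can worsen a polynomial learning rate. Ridge functions with prescribed directions are dense exactly when no nonzero homogeneous polynomial vanishes on those directions [15]. Our task is to verify this criterion for directions chosen by the labels. That a limited range of directions is exponentially ill-conditioned is classical in tomography [10]. We prove the version we need using an inequality of Borwein and Erdélyi [5].

**Degenerate Gradient Maps.** Gradient maps with a thin image are constant along lines. This principle goes back to Gordan and Noether [11] and to Hartman and Nirenberg [12]. Pliś [19] studied characteristics of $C^1$ solutions of first-order equations, and Jerrard and Pakzad [13] treat Sobolev functions with degenerate Hessian. Lemmas B.2 and B.3 are global forms of this principle, and the second follows the strategy of [13]. Our contribution is to show that such lines cannot exist for the gradient vectors of a learning problem.

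## 3 Universality of Gradient Features

**Problem Setup.** Let $\mathcal D$ be a distribution of $(x,y)\in\mathbb R^d\times[-1,1]$. With $\sigma(z)=\max(z,0)$, a network and its risk are
$$f_{a,W,b}(x)=\sum_i a_i\sigma(w_i\cdot x-b_i),\qquad L(f)=\mathbb E\,\ell(yf(x)).$$
The Bayes risk $L^*$ is the infimum of $L$ over measurable functions.

**Assumption 3.1.** We have $\|x\|\le B$, where $B\ge1$. The loss $\ell$ is nonnegative, convex, nonincreasing and 1-Lipschitz. It is differentiable at $0$, with $\ell(0)=1$ and $\ell'(0)<0$.

We call $\mathcal D$ *diffuse* if every affine hyperplane has probability zero. We say it *has signal* if $\mathbb E[y\mid x]$ is not almost surely zero.

**Remark 3.2.** Every distribution whose inputs have a density is diffuse, as are many singular ones. Without signal, Jensen's inequality shows that $f=0$ is optimal.

> **Algorithm 1 (from [20]).** For $i\le m$, draw $a_i\sim N(0,\sigma_a^2)$ and $w_i\sim N(0,\sigma_w^2I)$, and set $b_i=1$. Give neuron $m+i$ the parameters $(-a_i,-w_i,-b_i)$. For $i\le2m$, give neuron $2m+i$ the parameters $(-a_i,w_i,b_i)$. Then take $T$ gradient steps of size $\eta$ on both $a$ and $W$, each with a fresh batch of $n$ samples. Use weight decay $1/\eta$ in the first step and none afterwards.

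We use one schedule for all distributions:
$$\kappa=m^{1/20},\quad \eta=m^{-5/2},\quad T=m^2,\quad n=m,\quad \sigma_w=1,\quad \sigma_a=\frac{\kappa}{\eta|\ell'(0)|}.$$
Let $\hat f_m$ be the network at a uniformly random time in $\{1,\dots,T\}$. Constants $C,c>0$ may depend on the problem but not on $m$, and $m$ is taken sufficiently large.

The simplified gradient vector of [20] is
$$G(w,b)=\mathbb E\big[yx\,\mathbf 1[w\cdot x>b]\big],\qquad G(w):=G(w,1).$$
Write $\hat G$ for its empirical version on the first batch. The initial network is zero, so
$$w_i^{(1)}=s_i\hat G(w_i^{(0)},b_i),\qquad s_i=\eta|\ell'(0)|a_i^{(0)}\sim N(0,\kappa^2).\tag{1}$$

### 3.1 Warm Up: A Distribution Whose Gradients Are Insufficient

Take the hinge loss and the uniform distribution on seven examples in the plane:

- $(2,0)$ and $(0,2)$ with label $+1$;
- $(0,0)$ with label $-1$;
- two copies of $(1,1)$ with label $-1$;
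- $(2,2)$ once with each label.

Only the collinear points $(2,0),(1,1),(0,2)$ contribute to $G$. Hence $7G\in\{0,\pm(2,0),\pm(0,2)\}$, and every gradient is parallel to an axis. A network with such weights satisfies
$$f(2,0)+f(0,2)-f(0,0)-f(2,2)=0.$$
By Jensen's inequality its risk is at least $4/7$, whereas $L^*=2/7$. So some assumption on the inputs is necessary.

### 3.2 Core Concepts: The Error Floor and the Gradient Map

**Definition 3.3 (Gradient Features [20]).** Draw $w\sim N(0,\sigma_w^2I)$ and a uniform $b\in\{\pm1\}$. A unit vector $D$ and a sign $\varsigma$ form an element of $\mathcal S_{p,\gamma,B_G}$ if, with probability at least $p$,
$$|G(w,b)\cdot D|>(1-\gamma)\|G(w,b)\|,\qquad \|G(w,b)\|\ge B_G,\qquad b=\varsigma.$$
For $B_F=(B_{a1},B_{a2},B_b)$, let $\mathrm{OPT}$ be the infimum of the risk over $r$-neuron networks with $(w_i,\operatorname{sign}b_i)\in\mathcal S_{p,\gamma,B_G}$, $|a_i|\le B_{a1}$, $\|a\|\le B_{a2}$ and $|b_i|\le B_b$.

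Up to an arbitrarily small term and a sampling error, the guarantee of [20] is $\mathrm{OPT}+rB_{a1}\mathbb E\|x\|\sqrt{2\gamma}$.

**Definition 3.4 (Error Floor).** The error floor of $\mathcal D$ is the infimum of this guarantee over $r,B_F$ and positive $p,\gamma,B_G$, minus $L^*$.

Replacing each feature by the nearby gradient direction changes the risk by at most the second term. Thus the warm-up example has floor at least $2/7$. The following geometric fact excludes this behavior for diffuse data.

**Theorem 3.5 (Feature Emergence).** *Let $\mathcal D$ be diffuse and have signal.*

*(a) No nonzero polynomial vanishes on $\{G(w):w\in\mathbb R^d\}$.*

*(b) If $x$ has a bounded density, there is a ball $\mathcal B$ such that*
$$\Pr_{w\sim N(0,I)}[G(w)\in A]\ge c\operatorname{vol}(A)\quad\text{for every Borel }A\subseteq\mathcal B.\tag{2}$$

### 3.3 Provable Guarantee

**Theorem 3.6 (Main Result).** *Suppose Assumption 3.1 holds and $\mathcal D$ is diffuse.*

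*(i) If $\mathcal D$ has signal, its error floor is zero. More precisely, for every $\epsilon>0$ there are $r,B_F,B_G$ such that, for every $\gamma\in(0,1)$, some $p>0$ gives $\mathrm{OPT}\le L^*+\epsilon$.*

*(ii) Algorithm 1 is consistent: $\mathbb E L(\hat f_m)\to L^*$ as $m\to\infty$.*

The labels may be noisy or discontinuous, and may depend on all coordinates. For binary labels, (ii) and classification calibration [2] imply that the classification error also converges to the Bayes error.

**Proof Sketch.** The map $G$ is the gradient of $u(w)=\mathbb E[y\sigma(w\cdot x-1)]$. Suppose $Q(G)\equiv0$ for a polynomial $Q$. This is a first-order equation for $u$, so $G$ is constant along its characteristics, which are complete straight lines. The two ends of a line $w+tv$ correspond to the complementary halfspaces $\{\pm v\cdot x>0\}$. Their gradient vectors add up to $\mathbb E[yx]$, so the constant value must be $\frac12\mathbb E[yx]$. At every other value of $G$, the characteristic direction $\nabla Q(G)$ must therefore vanish. This gives a relation of lower degree, and eventually a contradiction.

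The technical difficulty is that $G$ is only continuous. Appendix B constructs the characteristics using the hairy ball theorem. Appendix C deduces density of the induced networks and analyzes training.

## 4 Applications in Special Cases

### 4.1 Bounded Densities

**Data Distributions.** Suppose $x$ has a bounded density and $\mathcal D$ has signal. We compare with two kinds of predictors.

**Definition 4.1.** A function $g\in L^1(\mathbb R^d)$ has *bounded variation* if $\int|g(x+v)-g(x)|\,dx\le C\|v\|$ for all $v$. A classifier $h:\mathbb R^d\to\{\pm1\}$ has a *regular boundary* if, for all $\delta>0$, the probability that $h$ is nonconstant on the ball of radius $\delta$ about $x$ is at most $C\delta$.

**Theorem 4.2 (Bounded Densities: Main Result).** *Let $g$ have bounded variation, and let $h$ have a regular boundary.*

*(i) $\mathbb E L(\hat f_m)\le L(g)+C/\log m$.*

*(ii) Suppose that*
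$$\|\mathbb E[yx]\|<\min_{\|v\|=1}\big\|\mathbb E[yx\operatorname{sign}(v\cdot x)]\big\|.\tag{3}$$
*Then $\mathbb E L(\hat f_m)\le L(g)+Cm^{-1/(20(d+3))}$.*

*(iii) With probability at least $1-e^{-\sqrt m}$, some second layer $a$ satisfies*
$$\Pr_x\big[\operatorname{sign}f_{a,W^{(1)},b}(x)\ne h(x)\big]\le Cm^{-1/(20(d+1))}.$$

For the hinge loss and binary labels, a Bayes classifier minimizes $L$. So (i) bounds the excess risk whenever its decision regions have finite perimeter. Condition (3) holds, for example, when $\mathcal D$ is invariant under orthogonal transformations of $x$ and $\mathbb E[y\|x\|]\ne0$. Part (iii) uses exponentially large second-layer weights to emulate a nearest-neighbor rule. The proofs are in Appendix D.1.

### 4.2 Two Clusters: When the Gradient Step Hurts

**Data Distributions.** Let $d\ge2$ and use the hinge loss. Draw $x'$ uniformly from $2e_1+[-1,1]^d$, and put $\mathcal Q=2e_1+[-0.1,0.1]^d$. Outside $\mathcal Q$ let $y'=1$. Inside $\mathcal Q$ let $y'\in\{\pm1\}$ have conditional mean $\frac12\operatorname{sign}(x_2')$. Finally let $(x,y)=\pm(x',y')$, with an independent fair sign. The inputs are centered, the labels are balanced, and the Bayes boundary is polyhedral.

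**Lemma 4.3 (Two Clusters: Gradient Features).** *Every $v=G(w,b)$ satisfies $|v_j|\le2v_1$ for all $j\ge2$. With probability at least $1-Ce^{-cn}$, so does every $v=\hat G(w,b)$.*

**Theorem 4.4 (Two Clusters: Main Result).** *For this distribution:*

*(i) If $\gamma$ is below a constant depending on $d$, then $\mathrm{OPT}\ge L^*+c/\log(r+1)$ for all $r,B_F$ and positive $p,B_G$.*

*(ii) For every $\sigma_w$, with probability at least $1-Ce^{-cm}$,*
$$\inf_aL(f_{a,W^{(1)},b})\ge L^*+c/\log m.$$
*Under our schedule, $\mathbb E L(\hat f_m)-L^*=\Theta(1/\log m)$.*

*(iii) For $\sigma_w=m^{1/(4(d+5))}$, the initial first layer satisfies*
$$\mathbb E\inf_aL(f_{a,W^{(0)},b})\le L^*+Cm^{-c}.$$

Thus excess risk $\epsilon$ requires width $\operatorname{poly}(1/\epsilon)$ before the step and $\exp(\Omega(1/\epsilon))$ after it. The lower bound concerns the hinge risk. By Theorem 4.2(iii), it cannot extend to the classification error of the best second layer. The proofs are in Appendix D.2.

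## 5 Further Implications and Conclusion

**What a Structured Analysis Provides.** For diffuse data, computing the gradient features is never needed to show that they suffice. Such computations are valuable because they give efficient bounds on $r$, $p$ and $B_F$. In particular, a failure of the framework on diffuse data with signal is always a matter of parameter size.

**The Linear Part of the Signal.** In the two-cluster problem, a strong linear component pulls all gradients into one cone. Condition (3) rules this out. It gives a reason, independent of Gaussianity, for removing the linear component before the first step, as in [8].

**Conclusion.** One gradient step may erase the initialization without losing universal approximation, although the loss in efficiency can be exponential. Two questions remain. (1) Can every finite dataset with noiseless labels be interpolated using its own gradient features? (2) Can the radius of the ball in Theorem 3.5 be bounded explicitly in terms of the signal strength?

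---

# Appendix

Appendix A states the limitations. Appendices B and C prove Theorems 3.5 and 3.6. Appendix D treats the special cases, and Appendix E contains auxiliary lemmas.

## A Limitations

Our constants depend on the dimension and the distribution, and the polynomial exponents are not optimized. Theorem 4.2(iii) asserts the existence of a second layer, not that gradient descent finds it quickly. Theorem 4.4 does not cover schedules that move the first layer substantially after the first step.

## B Geometry of the Gradient Map

Throughout this section $\mathcal D$ is diffuse and has signal. Put $\mu=\frac12\mathbb E[yx]$.

**Lemma B.1 (Properties of the Gradient Map).** *The map $G(w)$ is bounded, uniformly continuous and nonconstant. It is the gradient of $u(w)=\mathbb E[y\sigma(w\cdot x-1)]$. If it is constant on a line, that constant is $\mu$.*

*Proof.* Hyperplanes are null, so dominated convergence gives $\nabla u=G$ and the continuity of $G(w,b)$ away from $(0,0)$. Also, $G(w,b)$ is invariant under positive scaling of $(w,b)$. Compactness of the sphere then gives uniform continuity of $G(w)$.

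For $v\ne0$, we have $G(w+tv)\to G(\pm v,0)$ as $t\to\pm\infty$. Since $G(v,0)+G(-v,0)=2\mu$, the last assertion follows.

Finally, $u$ vanishes near $0$. If $G$ were constant, then $u\equiv0$. By Lemma E.1, every one-dimensional projection of the signed measure $\mathbb E[y\mid x]\,d\mathcal D(x)$ would vanish. Its Fourier transform would then vanish, contradicting signal. ∎

**Lemma B.2 (Characteristics).** *Let $u\in C^1(\mathbb R^d)$ have a bounded, uniformly continuous gradient $G$. If $H\in C^1(\mathbb R^d)$ and $H(G)\equiv0$, then*
$$G\big(w+t\nabla H(G(w))\big)=G(w)\quad\text{for all }w\in\mathbb R^d,\ t\in\mathbb R.$$

*Proof.* By adding a dummy variable, assume that $d$ is odd. By replacing $H$ with $-H$, assume $t>0$. Put $V=\nabla H\circ G$. Let $\omega_G,\omega_V$ be moduli of continuity, and let $M$ bound $\|\nabla H\|$ on the convex hull of the range of $G$.

For $s>0$ and a unit vector $\theta$, define
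$$U_{s,\theta}(z)=\frac{u(z+s\theta)-u(z)}s,\qquad V_{s,\theta}(z)=\int_0^1\nabla H\big((1-\lambda)G(z)+\lambda G(z+s\theta)\big)\,d\lambda .$$
Then
$$V_{s,\theta}\cdot\nabla U_{s,\theta}=\frac{H(G(z+s\theta))-H(G(z))}s=0.$$

Mollify $V_{s,\theta}$ in $z$, with a kernel independent of $\theta$, so that it changes by at most $s^2$. Let $z_s(\theta)$ be the position at time $t$ of the resulting flow started at $w$. It is continuous in $\theta$. Since $\|\nabla U_{s,\theta}\|\le2\|G\|_\infty/s$, the function $U_{s,\theta}$ changes by at most $2\|G\|_\infty ts$ along this flow. Moreover, $|U_{s,\theta}-\theta\cdot G|\le\omega_G(s)$. Hence
$$\big|\theta\cdot\big(G(z_s(\theta))-G(w)\big)\big|\le2\omega_G(s)+2\|G\|_\infty ts\quad\text{for every }\theta.$$

The sphere $S^{d-1}$ has even dimension. By the hairy ball theorem, there is $\theta_s$ at which $G(z_s(\theta_s))-G(w)$ is parallel to $\theta_s$. The last display then bounds the whole norm of this vector. Let $s\to0$. The mollified fields converge uniformly to $V$, so a limit point $w'$ of $z_s(\theta_s)$ satisfies
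$$G(w')=G(w),\qquad \|w'-w-tV(w)\|\le t\,\omega_V(Mt).$$

Apply this conclusion $N$ times in succession with time $t/N$. The values of $G$, and hence of $V$, agree at all the points obtained. The last point is within $t\,\omega_V(Mt/N)$ of $w+tV(w)$. Let $N\to\infty$. ∎

**Proof of Theorem 3.5(a).** Suppose $Q$ is a nonzero polynomial of least degree with $Q(G)\equiv0$. By Lemmas B.1 and B.2, $\nabla Q(G(w))=0$ whenever $G(w)\ne\mu$. The range of $G$ is connected and has more than one point, so $\mu$ is not an isolated point of it. Thus $\nabla Q$ vanishes on the entire range. As $Q$ is nonconstant, one of its partial derivatives is a nonzero relation of lower degree, a contradiction. ∎

**Lemma B.3 (Degenerate Hessians).** *Let $G=\nabla u:\mathbb R^d\to\mathbb R^d$ be Lipschitz and nonconstant, with $\det DG=0$ almost everywhere. For any $\mu\in\mathbb R^d$, there is a line on which $G$ is constant and different from $\mu$.*

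*Proof.* Let $k$ be the largest rank that $DG$ takes on a set of positive measure, so $1\le k<d$. A symmetric matrix of rank $k$ has a nonzero principal minor of order $k$. Reorder the coordinates so that the leading one is nonzero on a set of positive measure.

By Fubini's theorem, we can freeze the last $d-k-1$ coordinates while retaining these properties on the slice $\mathbb R^{k+1}$. From now on $w$ lies in this slice, and derivatives are taken along it. Put $\bar G=(G_1,\dots,G_{k+1})$, and define $X$ by
$$X\cdot v=\det(\nabla G_1,\dots,\nabla G_k,v).$$
This field is bounded and is nonzero on a set of positive measure. It is divergence-free by the Piola identity. The rank bound gives $X\cdot\nabla G_j=0$ almost everywhere, for every $j\le d$. At almost every point where $X\ne0$, it spans the kernel of the symmetric matrix $D\bar G$.

For smooth $\phi(\xi)$ and $\psi(\xi,w)$, with $\psi$ compactly supported, the chain rule therefore gives
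$$\int\phi(G(w))\,X(w)\cdot(\nabla_w\psi)(G(w),w)\,dw=0.\tag{4}$$
By uniform approximation, it suffices that $\psi$ and $\nabla_w\psi$ be continuous. The identity also holds for bounded Borel $\phi$, since it says that a signed measure in $\xi$ vanishes.

*The image is rectifiable.* Let $\mathcal C$ be a cube with rational vertices. Let $\phi$ be smooth, with compact support disjoint from $\bar G(\partial\mathcal C)$. Testing $\operatorname{div}X=0$ against $\mathbf 1_{\mathcal C}\,\phi(\bar G(w))\,w_i$ gives $\int_{\mathcal C}\phi(\bar G)X=0$. Let $N$ be the union of the sets $\bar G(\partial\mathcal C)$. It follows that $\int_{\mathcal C}\mathbf 1[\bar G\notin N]X=0$ for every such cube. Thus $\bar G\in N$ almost everywhere on $\{X\ne0\}$.

The set $N$ is countably $k$-rectifiable. It is therefore covered by an $\mathcal H^k$-null set and countably many hypersurfaces $\{H=0\}$, where $H\in C^1(\mathbb R^{k+1})$ and $\nabla H$ never vanishes [4]. The Jacobian of $(G_1,\dots,G_k)$ is $\|X\|$. By the coarea formula, $X=0$ almost everywhere on the preimage of the null set, and on $\{G=\mu\}$. Hence, for one such $H$, the set
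$$E=\{w:H(\bar G(w))=0,\ G(w)\ne\mu\}$$
meets $\{X\ne0\}$ in positive measure.

*The level sets contain lines.* Put $V(\xi)=\nabla H(\xi_1,\dots,\xi_{k+1})$. The gradient of $H\circ\bar G$ vanishes almost everywhere on $E$, so there $V(G)\in\ker D\bar G$. Thus $X=\vartheta\,V(G)$ almost everywhere on $E$, for a locally bounded function $\vartheta$ that is not almost everywhere zero.

In (4), choose $\phi$ so that $\phi(G)=\mathbf 1_E$. For smooth compactly supported $\chi$, take $\psi(\xi,w)=\int_0^t\chi(\xi,w+sV(\xi))\,ds$. We obtain
$$\int_E\vartheta(w)\big[\chi(G(w),w+tV(G(w)))-\chi(G(w),w)\big]\,dw=0.$$
So the image of $\vartheta\mathbf 1_E\,dw$ under $w\mapsto(G(w),w)$ is invariant under every homeomorphism $(\xi,w)\mapsto(\xi,w+tV(\xi))$. Its support is invariant too. This support lies in the graph of $G$ and contains a point with $\xi\ne\mu$. The orbit of that point gives the required line. ∎

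**Proof of Theorem 3.5(b).** The indicators defining $G(w)$ and $G(w')$ differ only when $|w\cdot x-1|\le B\|w-w'\|$. For $\|w\|\ge1/(2B)$, this slab has probability at most $C\|w-w'\|$. Since $G=0$ on $\{\|w\|<1/B\}$, the map $G$ is Lipschitz.

Lemmas B.1 and B.3 now give a point at which $G$ is differentiable with invertible derivative. By degree theory, the image of a small ball $U$ about this point contains a ball $\mathcal B$. For Borel $A\subseteq\mathcal B$,
$$\operatorname{vol}(A)\le\operatorname{Lip}(G)^d\operatorname{vol}\big(U\cap G^{-1}(A)\big).$$
The Gaussian density is bounded below on $U$, which proves (2). ∎

## C Proof of the Main Result

### C.1 Good Networks Exist

**Lemma C.1 (Existence of Good Networks).** *If $\mathcal D$ is diffuse and has signal, the functions $\sigma(sG(w)\cdot x-1)$, with $s\in\mathbb R$ and $w\in\mathbb R^d$, span a dense subspace of $L^1(\mathcal D_x)$.*

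*Proof.* Suppose a bounded function $h$ annihilates them, and put $\nu=h\,\mathcal D_x$. By Lemma E.1, the projection of $\nu$ along each nonzero $G(w)$ vanishes. In particular, $\nu$ has total mass zero. For $j\ge1$, the polynomial $\xi\mapsto\int(\xi\cdot x)^j\,d\nu$ vanishes on the range of $G$. By Theorem 3.5(a), it vanishes identically. Thus all moments of $\nu$ are zero, and compact support gives $\nu=0$. The Hahn–Banach theorem completes the proof. ∎

**Proof of Theorem 3.6(i).** By truncation and dominated convergence, bounded functions approach $L^*$. The risk is 1-Lipschitz on $L^1(\mathcal D_x)$. Lemma C.1 therefore gives a network
$$f=\sum_{j\le r}a_j\sigma(s_jG(w_j)\cdot x-1),\qquad L(f)\le L^*+\epsilon,\tag{5}$$
with every $s_jG(w_j)\ne0$.

Normalize its weights to unit vectors $D_j=\pm G(w_j)/\|G(w_j)\|$. The biases remain positive, and the normalization determines $B_F$. Put $B_G=\frac12\min_j\|G(w_j)\|$. For any $\gamma$, continuity shows that a neighborhood of $w_j$ satisfies the inequalities of Definition 3.3 for $D_j$. These neighborhoods have positive Gaussian measure, so all $(D_j,+1)$ belong to $\mathcal S_{p,\gamma,B_G}$ for some $p>0$. Letting $\gamma\to0$ and then $\epsilon\to0$ shows that the floor is zero. ∎

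### C.2 Learning an Accurate Classifier

The theorem of [20] assumes $m\le e^d$, so we give a direct analysis, using the same online optimization approach. Call $f$ *admissible* if
$$f(x)=\mathbb E\big[A(w,s)\,\sigma(sG(w)\cdot x-1)\big],\qquad |A|\le\kappa^4,$$
where $w\sim N(0,I)$ and $s\sim N(0,\kappa^2)$ are independent.

**Lemma C.2 (Online Convex Optimization).** *Every admissible $f$ satisfies $\mathbb EL(\hat f_m)\le L(f)+Cm^{-1/10}$. Moreover, for $1\le t\le T$,*
$$\mathbb E\sup_{\|x\|\le B}\big|f_{a^{(t)},W^{(t)},b}(x)-f_{a^{(t)},W^{(1)},b}(x)\big|\le Cm^{-2/5}.\tag{6}$$

*Proof.* Put $\tau=\eta T=m^{-1/2}$ and $N=\|a^{(1)}\|+\|W^{(1)}\|_F+2\sqrt m$. We have $|a_i^{(1)}|\le\eta(B\|w_i^{(0)}\|+1)$. Together with (1), this gives $\mathbb E\|a^{(1)}\|^2\le Cm\eta^2$ and $\mathbb EN^2\le Cm\kappa^2$.

After the first step, the gradients in $a$ and $W$ have norms at most $B\|W\|_F+2\sqrt m$ and $B\|a\|$, respectively. So $\|a\|+\|W\|_F+2\sqrt m$ grows by a factor of at most $1+\eta B$ per step, and stays below $CN$. With $M=\|a^{(1)}\|+\tau N$, summing the steps gives
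$$\|a^{(t)}\|\le CM,\qquad \|W^{(t)}-W^{(1)}\|_F\le C\tau M,\qquad \mathbb EM^2\le C\kappa^2.$$
The left side of (6) is therefore at most $C\tau\kappa^2=Cm^{-2/5}$.

Set $\tilde a_i=A(w_i^{(0)},s_i)/m$ for $i\le m$, and set the other entries to zero. Then $\|\tilde a\|\le\kappa^4/\sqrt m$. With $G$ in place of $\hat G$, the function $f_{\tilde a,W^{(1)},b}(x)$ is an average of $m$ independent variables with mean $f(x)$ and standard deviation at most $C\kappa^5$. Also, $\mathbb E\|\hat G(w)-G(w)\|\le B/\sqrt m$ for each $w$. Including the drift of $W$, we obtain
$$\mathbb EL(f_{\tilde a,W^{(t)},b})\le L(f)+C\kappa^5/\sqrt m.$$

Let $h_t(a)$ be the empirical risk of $f_{a,W^{(t)},b}$ on the next batch, drawing one extra batch when $t=T$. It is convex, and $a^{(t+1)}=a^{(t)}-\eta\nabla h_t(a^{(t)})$. Telescoping $\|a^{(t)}-\tilde a\|^2$, as in [17], gives
$$\frac1T\sum_{t=1}^T\big(h_t(a^{(t)})-h_t(\tilde a)\big)\le\frac{\|a^{(1)}-\tilde a\|^2}{2\tau}+C\eta N^2.$$
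The right side has expectation at most $C\kappa^8/\sqrt m=Cm^{-1/10}$. Each batch is independent of $(a^{(t)},W^{(t)},\tilde a)$, so taking expectations proves the claim. ∎

**Proof of Theorem 3.6(ii).** Without signal, apply Lemma C.2 to $f=0$. Otherwise take the network (5). Replace each neuron by its Lebesgue average over a small fixed neighborhood of $(w_j,s_j)$. By continuity, this changes the network uniformly by at most $\epsilon$. The density of $(w,s)$ on these neighborhoods is at least $c/\kappa$, so the new function has a representation with $|A|\le C\kappa$. It is admissible for large $m$, and Lemma C.2 gives $\limsup_m\mathbb EL(\hat f_m)\le L^*+2\epsilon$. ∎

## D Applications in Special Cases

### D.1 Bounded Densities

**Lemma D.1 (From Ridge Functions to Neurons).** *Let $x$ have a bounded density. Let $\mathcal C\subset\mathbb R^d\setminus\{0\}$ be compact, and put $R=B\max_{\mathcal C}\|\xi\|$. Suppose*
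$$q(x)=\int_{\mathcal C}\phi_\xi(\xi\cdot x)\,d\xi,\qquad\|\phi_\xi\|_{C^2[-R,R]}\le M.$$
*For any large $\kappa$, there is $\alpha$ with $|\alpha|\le CM\kappa^2$ such that*
$$f(x)=\int_{\mathcal C}\int_{1/R\le|s|\le\kappa}\alpha(\xi,s)\,\sigma(s\xi\cdot x-1)\,ds\,d\xi$$
*satisfies $\mathbb E|f-q|\le CM/\kappa$. If (2) holds on $\mathcal C$ and $CM\le\kappa$, then $f$ is admissible.*

*Proof.* Multiply $\phi_\xi$ by a smooth cutoff that vanishes on $|t|\le1/\kappa$ and equals one on $|t|\ge2/\kappa$. Call the result $\tilde\phi_\xi$. The affected slab has probability $O(1/\kappa)$, and $|\tilde\phi_\xi''|\le CM\kappa^2$. Taylor's formula, with the threshold written as $1/s$, gives
$$\tilde\phi_\xi(t)=\int_{1/R\le|s|\le\kappa}|s|^{-3}\tilde\phi_\xi''(1/s)\,\sigma(st-1)\,ds\qquad(|t|\le R).$$
This defines $\alpha$. Under (2), Lebesgue measure on $\mathcal C$ has a bounded density with respect to the law of $G(w)$. The density of $s$ is at least $c/\kappa$ on $[-\kappa,\kappa]$. Hence $|A|\le CM\kappa^3$. ∎

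For parts (i) and (ii), smooth $g$ as follows. Take a real Schwartz function of integral one whose Fourier transform is supported in the unit ball, and convolve $g$ with its rescaling to width $1/k$. The result satisfies
$$\|g-g_k\|_{L^1}\le C/k,\qquad g_k(x)=\operatorname{Re}\int_{\|\omega\|\le k}h_k(\omega)e^{\mathrm i\omega\cdot x}\,d\omega,\qquad|h_k|\le C.\tag{7}$$

**Proof of Theorem 4.2(i).** Truncate the exponential in (7) at degree $K=\lceil2eBk\rceil$. This gives a polynomial $q$ within $Ck^d2^{-K}$ of $g_k$ on $\{\|x\|\le B\}$. The sum of its absolute coefficients is at most $C^k$.

Choose a cube $\mathcal C\subset\mathcal B\setminus\{0\}$. Expansion in the Legendre basis of $\mathcal C$ shows that each coefficient of a polynomial of degree at most $K$ is bounded by $C^K$ times its $L^1(\mathcal C)$ norm. By duality, there are functions $\psi_\beta$ with $|\psi_\beta|\le C^K$ and
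$$\int_{\mathcal C}\psi_\beta(\xi)\,\xi^{\beta'}d\xi=\mathbf 1[\beta=\beta']\qquad(|\beta|,|\beta'|\le K).$$
Consequently
$$x^\beta=\frac{\beta!}{|\beta|!}\int_{\mathcal C}\psi_\beta(\xi)(\xi\cdot x)^{|\beta|}\,d\xi.$$
So Lemma D.1 applies to $q$ with $M\le C^k$. Choose $k=\lfloor c\log m\rfloor$ so that $M\le\sqrt\kappa$. We get an admissible $f$ with $\mathbb E|f-g|\le C/\log m$, and Lemma C.2 finishes the proof. ∎

**Proof of Theorem 4.2(ii).** The map
$$v\mapsto G(v,0)-\mu=\tfrac12\mathbb E[yx\operatorname{sign}(v\cdot x)]$$
is odd on the unit sphere. By (3), its norm everywhere exceeds $\|\mu\|$. An odd map of the sphere has odd degree [3], so $G(\cdot,0)$ has nonzero degree about all points near the origin. Since $G(\rho v)\to G(v,0)$ uniformly as $\rho\to\infty$, the image under $G$ of a large ball contains a ball about the origin. The Lipschitz argument in Theorem 3.5(b) gives (2) on that ball.

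Take an annulus $\mathcal C=\{r_0\le\|\xi\|\le2r_0\}$ inside it. Substituting $\omega=\lambda\xi$ in (7) shows that
$$g_k(x)=\int_{\mathcal C}\phi_\xi(\xi\cdot x)\,d\xi,\qquad\phi_\xi(t)=\frac1{\log2}\operatorname{Re}\int_0^{k/\|\xi\|}h_k(\lambda\xi)e^{\mathrm i\lambda t}\lambda^{d-1}d\lambda.\tag{8}$$
Here $M\le Ck^{d+2}$. With $k=\kappa^{1/(d+3)}$, Lemma D.1 gives an admissible $f$ with $\mathbb E|f-g|\le C/k$. Apply Lemma C.2. ∎

**Proof of Theorem 4.2(iii).** Fix a nonzero interior point $\xi_0$ of $\mathcal B$, and set
$$\delta=m^{-1/(20(d+1))},\qquad\rho=\delta/B^2,\qquad\Lambda=\delta^{-4}.$$
Let $c_1,\dots,c_J$ be a $\delta$-net in $\{\|x\|\le B\}$, with $J\le C\delta^{-d}$. Put $\xi_j^\pm=\xi_0\pm\rho c_j$. Use the thresholds $t_k=2\delta+k/\Lambda$, for all integers $k\ge0$ with $t_k\le B\|\xi_0\|+1$.

*The required neurons exist.* Fix a triple $(j,\pm,k)$, and let $c_0=1/(B(B+2))$. By (2), each $i\le m$ independently satisfies
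$$\|G(w_i^{(0)})-\xi_j^\pm\|\le c_0/\Lambda,\qquad|s_it_k\mp1|\le c_0/\Lambda$$
with probability at least $c\Lambda^{-d-1}/\kappa=cm^{-1/4}$. By Hoeffding's inequality, all $\|\hat G(w_i^{(0)})-G(w_i^{(0)})\|$ are at most $c_0/\Lambda$, except with probability $Cme^{-cm^{4/5}}$. A union bound shows that, with the stated probability, every triple has a neuron $i=i(j,\pm,k)$ with
$$\|t_kw_i^{(1)}\mp\xi_j^\pm\|\le1/(B\Lambda).$$

*They build exponentials.* Define
$$E_j^\pm(x)=\sum_k\Lambda e^{\Lambda t_k}\,t_k\,\sigma\big(w^{(1)}_{i(j,\pm,k)}\cdot x-1\big).$$
Put $z=\pm\xi_0\cdot x+\rho c_j\cdot x$. The $k$th term equals $e^{\Lambda t_k}\sigma(\Lambda(z-t_k)+e_k)$ with $|e_k|\le1$.

If $\pm\xi_0\cdot x\le-4\delta$, every term vanishes. If $\pm\xi_0\cdot x\ge4\delta$, then
$$e^{\Lambda z-3}\le E_j^\pm(x)\le Ce^{\Lambda z}.$$
The upper bound sums a geometric series with a linear factor. The lower bound uses a term with $2\le\Lambda(z-t_k)<3$.

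*The nearest centers dominate.* Let
$$f=\sum_jh(c_j)\,e^{-\Lambda\rho\|c_j\|^2/2}(E_j^++E_j^-).$$
For $|\xi_0\cdot x|\ge4\delta$, the value $f(x)$ is a positive multiple of
$$\sum_jh(c_j)\,\theta_j(x)\,e^{-\Lambda\rho\|x-c_j\|^2/2},\qquad e^{-3}\le\theta_j(x)\le C.$$
Suppose $h$ is constant within distance $2\delta$ of $x$. Some center lies within distance $\delta$. The terms of the wrong sign, relative to its term, total at most $CJe^{-3\Lambda\rho\delta^2/2}<1$. Thus $\operatorname{sign}f(x)=h(x)$. The excluded inputs have probability $O(\delta)$. ∎

### D.2 Two Clusters

**Proof of Lemma 4.3.** We have $yx=y'x'$ and $2x_1'\pm x_j'\in[1,7]$. So an example contributes at least $1$ to $2v_1\pm v_j$ if it lies outside $\mathcal Q\cup-\mathcal Q$, and at least $-7$ otherwise. Halfspaces missing $\mathcal Q\cup-\mathcal Q$ therefore satisfy the claim.

A halfspace meeting this set contains one of the $2^{d+1}$ corner boxes of side $0.9$ of the two cubes. Each corner box has probability $\frac12(0.45)^d$, which is strictly greater than $7(0.1)^d=7\Pr[\mathcal Q\cup-\mathcal Q]$. This proves the population claim. Hoeffding's inequality preserves these finitely many strict inequalities for the empirical frequencies. ∎

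**Lemma D.2 (Restricted Slopes).** *On $[-4,4]\times[-1,1]$, let $f(z,t)$ be an affine function plus $\sum_{j\le m}a_j\sigma(z-\alpha_j-\beta_jt)$, where $|\beta_j|\le1$. Then*
$$\epsilon:=\|f-\operatorname{sign}t\|_{L^1}\ge c/\log(m+1).$$

*Proof.* Assume $\epsilon\le1$. Then $F(t)=\int_{-4}^4|f(z,t)|\,dz$ has integral at most $17$.

*Isolating the central neurons.* Put $\delta=1/(4(m+1))$. By pigeonhole, choose $z_-\in[-3,-2]$ and $z_+\in[2,3]$ at distance at least $2\delta$ from every $\alpha_j$. Let $I=\{j:z_-<\alpha_j<z_+\}$ and
$$K(\omega,\nu)=\sum_{j\in I}a_je^{\mathrm i(\omega\alpha_j+\nu\beta_j)}.$$
Take a smooth $\chi$ equal to one on $[z_-+\delta,z_+-\delta]$ and zero outside $(z_--\delta,z_++\delta)$, with $|\chi'|\le Cm$ and $|\chi''|\le Cm^2$. For $|t|\le\delta$, integration by parts gives
$$|K(\omega,\omega t)|=\Big|\int f(z,t)\,\partial_z^2\big(\chi(z)e^{\mathrm i\omega z}\big)\,dz\Big|\le C(m+|\omega|)^2F(t).$$

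*Extending the bound to all frequencies.* Fix $\omega_0$ and $\nu\ne0$, and put $s=(1+|\omega_0|+|\nu|)/\delta$. Apply Lemma E.2 to $K(\cdot,\nu)$, and substitute $t=\nu/\omega$ in the integral. This yields
$$|\nu K(\omega_0,\nu)|\le C(ms)^4/s\le Cm^7(1+|\omega_0|+|\nu|)^3.$$

Let $\psi(\alpha,\beta)$ be a $C^6$ function. Multiply $\int_0^\beta\psi(\alpha,\beta')\,d\beta'$ by a fixed cutoff equal to one near $[-3,3]\times[-1,1]$, and call the result $\Psi$. Its Fourier transform is bounded by $C\|\psi\|_{C^6}(1+|\omega|+|\nu|)^{-6}$. Fourier inversion for $\partial_\beta\Psi$ gives
$$\Big|\sum_{j\in I}a_j\psi(\alpha_j,\beta_j)\Big|\le Cm^7\|\psi\|_{C^6([-4,4]\times[-2,2])}.\tag{9}$$

*Comparing with a polynomial.* Fix an odd $k\ge3$. Let $\varphi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with $k+6$ centered uniform densities of width $1/(k+6)$. It is supported in $[-1,1]$ and satisfies $0\le\varphi\le1$ and $\int\varphi=1$. Also, $|\varphi^{(l)}|\le(2k+12)^l$ for $l\le k+4$.

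Put $\Phi(t)=\int f(z,t)\varphi(z)\,dz$, so that $\|\Phi-\operatorname{sign}\|_{L^1[-1,1]}\le\epsilon$. Neurons outside $I$ are affine on $[-1,1]^2$. Hence
$$\Phi^{(k)}(t)=\sum_{j\in I}a_j\beta_j^k\,\varphi^{(k-2)}(\alpha_j+\beta_jt).$$
By (9), this is at most $m^7(C_1k)^k$ in absolute value, for an absolute constant $C_1\ge1$. With $\rho=1/(e^2C_1)$, Taylor's theorem places $\Phi$ within $m^7e^{-k}$ of a polynomial of degree less than $k$ on $[-\rho,\rho]$. Lemma E.3 now gives
$$\epsilon\ge\frac{\pi\rho}{k+1}-2m^7e^{-k}.$$
Take $k$ to be a large odd integer of order $\log(m+1)$. ∎

**Proof of Theorem 4.4.** On $\mathcal Q$, the conditional excess hinge risk is at least $\frac14|f(x)-\operatorname{sign}x_2|$. Elsewhere it is nonnegative.

Suppose all weights of a network satisfy $|v_2|\le4|v_1|$. Freeze $x_3,\dots,x_d$ inside $\mathcal Q$, and substitute $x_1=2+z/40$ and $x_2=t/160$. Using $\sigma(-u)=\sigma(u)-u$, the network takes the form in Lemma D.2. Integrating over the frozen coordinates shows that an $r$-neuron network of this kind has excess risk at least $c/\log(r+1)$.

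By Lemma 4.3, the slope condition holds for all gradient features when $\gamma$ is small. This proves (i). By (1), it also holds for $W^{(1)}$ with the stated probability, which proves the first claim in (ii). Equation (6) transfers the lower bound to $\hat f_m$. Theorem 4.2(i) supplies the matching upper bound.

For (iii), let $g$ be the Bayes classifier, set to zero outside the two cubes. Apply Lemma D.1 to (8) with $r_0=1$, with $\sigma_w$ in place of $\kappa$, and with $k=\sigma_w^{1/(d+3)}$. The resulting $f$ satisfies $\mathbb E|f-g|\le C/k$. Substituting $v=s\xi$ writes
$$f(x)=\int\tilde\alpha(v)\,\sigma(v\cdot x-1)\,dv,$$
where $|\tilde\alpha|\le C\sigma_w^4$ and $\tilde\alpha$ is supported in $\{\|v\|\le2\sigma_w\}$. The density of $N(0,\sigma_w^2I)$ is at least $c\sigma_w^{-d}$ there. Importance sampling with the first $m$ initial neurons therefore approximates $f$ with expected error at most $C\sigma_w^{d+5}/\sqrt m=Cm^{-1/4}$. ∎

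## E Auxiliary Lemmas

**Lemma E.1 (Vanishing Projections).** *Let $\nu$ be a compactly supported signed measure that gives no mass to any subset of a hyperplane, and let $\xi\ne0$. If $\int\sigma(s\xi\cdot x-1)\,d\nu=0$ for every real $s$, then the image of $\nu$ under $x\mapsto\xi\cdot x$ is zero.*

*Proof.* The image measure annihilates $\sigma(\pm t-b)$ for every $b>0$. Differentiating twice in $b$, in the sense of distributions, shows that it vanishes away from $0$. It has no atom at $0$. ∎

**Lemma E.2 (Exponential Sums; cf. [5]).** *If $g$ is a linear combination of at most $m$ functions $e^{\mathrm i\alpha_j\omega}$ with real $\alpha_j$, then for every $s>0$,*
$$\max_{|\omega|\le s}|g(\omega)|\le\frac1{2s}\int_{s\le|\omega|\le5ms}|g(\omega)|\,d\omega.$$

*Proof.* Put $\Delta=4ms$, and give the span of these functions the $L^1[0,\Delta]$ norm. By Auerbach's lemma, it has a basis of unit vectors $e_j$ whose coordinate functionals have norm one. Some $\omega_*\in[0,\Delta]$ satisfies $\sum_j|e_j(\omega_*)|\le m/\Delta$. So $|g(\omega_*)|\le(m/\Delta)\|g\|_{L^1[0,\Delta]}$ throughout the span.

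The span is translation invariant. Hence, for $|\omega|\le s$,
$$|g(\omega)|\le\frac1{4s}\int_{-5ms}^{5ms}|g|\le\frac12\max_{[-s,s]}|g|+\frac1{4s}\int_{s\le|\omega'|\le5ms}|g|.$$
Take the maximum and rearrange. ∎

**Lemma E.3 (Approximating the Sign).** *For odd $k$, every polynomial $q$ of degree less than $k$ satisfies $\|q-\operatorname{sign}\|_{L^1[-\rho,\rho]}\ge\pi\rho/(k+1)$.*

*Proof.* Rescale to $\rho=1$, and let $U_k$ be the Chebyshev polynomial of the second kind. The function $\operatorname{sign}U_k$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $k$ [6]. Summing over the intervals between the zeros $\cos(j\pi/(k+1))$ gives
$$\Big|\int_{-1}^1\operatorname{sign}(t)\operatorname{sign}U_k(t)\,dt\Big|=2\tan\frac{\pi}{2(k+1)}\ge\frac\pi{k+1}.$$
Testing $q-\operatorname{sign}$ against $\operatorname{sign}U_k$ proves the claim. ∎
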